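\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}

\begin{document}

\title{The Value of Starting with No Capital\\ in Cash-Flow Based Inventory Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm that owns nothing can borrow, buy stock and make a positive expected profit in one period. We ask what this opportunity is worth over $N$ periods. We use the lost-sales model of Katehakis, Melamed and Shi with stationary data, in which the loan rate $\ell$ exceeds the deposit rate $i$ and terminal debt counts in full. Demand has a finite mean and a distribution function of order $t^\theta$ near zero. For $i>0$ we show that the optimal expected terminal capital is $(1+i)^{N-(\kappa+o(1))\sqrt N}$, with $\kappa$ in closed form, and we find the logarithmic asymptotics of the optimal first order. For $i=0$ and a holding cost $h>0$ there is a phase transition in the index $\nu=h\log(1+\ell)/(\theta(p-c))$, where $p-c$ is the unit margin. The value has exact order $N^{1-\nu/2}(\log N)^\nu$ if $\nu<2$ and $\log N(\log\log N)^2$ if $\nu=2$, and it is bounded if $\nu>2$. Consequently, when $h>0$, an option to sell stock back to the supplier raises the value by an unbounded factor. We also give bounds for demand that is bounded away from zero or has an atom at zero.
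\end{abstract}

\section{Introduction}

A new trading firm often has to pay for its first order with a loan. If the goods sell, the profit finances a larger order. If they do not, the firm is left with a debt that compounds faster than its savings would have. The founder must therefore decide how large a first loan to risk and how quickly to expand afterwards.

\cite{KMS} give a model in which these decisions can be studied. In each period the firm orders stock, borrows any shortfall at rate $\ell$ and deposits any surplus at a lower rate $i$. Unmet demand is lost, and unsold units incur a holding cost. The firm maximizes its expected capital after $N$ periods. Their Corollary 1 shows that for $N=1$ a firm with no cash and no stock has a positive value, a possibility they call speculation. We call the corresponding $N$-period value $v_N$ the \emph{start-up value}, and we ask how it grows with $N$.

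Since each period offers a positive expected profit, one might expect $v_N$ to grow like an annuity, that is, like $(1+i)^N$ for $i>0$ and like $N$ for $i=0$. Our main contribution is to show that it grows more slowly and to determine the rate. We assume stationary data and demand with a finite mean and a distribution function of order $t^\theta$ near zero.
a) If $i>0$, starting with nothing costs $(\kappa+o(1))\sqrt N$ periods of compounding, with $\kappa$ explicit, and the optimal first order is exponentially small in $\sqrt N$; cf.\ Theorem \ref{T1}.
b) If $i=0$ and holding stock is costly, $v_N$ is always sublinear. We find its order up to constant factors. It is a fractional power of $N$ with a logarithmic factor, or nearly logarithmic, or bounded, according to whether an explicit index is below, at or above $2$; cf.\ Theorem \ref{T2}. In the last case an arbitrarily long life in a profitable market is worth no more than a fixed multiple of one period.

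Section \ref{S:lit} discusses earlier work and Section \ref{S:model} states the model. Section \ref{S:debt} determines the cost of a small debt, on which both theorems rest. Sections \ref{S:pos} and \ref{S:zero} treat $i>0$ and $i=0$. Section \ref{S:num} evaluates the constants in an example, Section \ref{S:ext} covers selling back and other demand distributions, and Section \ref{S:end} concludes. The proofs are collected in the appendix.

\section{Literature Review}\label{S:lit}

Two strands of work bear on our question. The first describes optimal ordering when operations and finance interact. \cite{CCW} study a self-financing retailer, \cite{LSS} include dividends and capital subscriptions, and \cite{CR} propose an ordering policy under cash constraints. Closest to this paper are \cite{GCS} and \cite{KMS}. Both allow short-term loans, maximize expected terminal capital, and show that the optimal stock level depends on net worth. The latter paper also introduces two myopic policies and a sell-back relaxation, and compares them numerically with the optimum for horizons of up to twelve periods. These are results for a fixed horizon. We know of no earlier result on the growth of the start-up value with the horizon. The model, and the monotonicity and concavity in Lemma \ref{L:basic}(i), come from \cite{KMS}, whose statements we cite by their numbers in the arXiv version.

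The second strand explains why firms with little capital are cautious. \cite{FSS} show that costly external finance gives a risk-neutral firm a reason to avoid risk. \cite{ATBJ} study start-up firms that order so as to maximize their survival probability. \cite{Z} show that a costly absorbing boundary lowers the growth-optimal exposure. In our setting the firm is risk neutral and is never closed down, and its caution comes only from the gap between the two interest rates. Two ideas in our proofs have well-known precedents. Holding enough cash to cover the worst demand path is the reasoning behind the natural borrowing limit of \cite{A}. Raising the stake geometrically after each loss is the classical martingale betting system; see \cite{DS} for the theory of such gambling problems. Here we quantify how far it pays to depart from complete safety, since a completely safe firm with no capital would never order.

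\section{Model Formulation}\label{S:model}

Let $p$ be the selling price, $c>0$ the ordering cost, $h\ge0$ the holding cost and $s\le c$ the terminal salvage value, all per unit. Put $r=1+i$ and $R=1+\ell$, and assume $0\le i<\ell$ and $Rc<p$. Demands are independent copies of $D\ge0$, which has distribution function $F$ and a finite mean. Except in \S\ref{S:other} we assume that for some $\theta>0$ and $C_0\ge1$,
\begin{equation}\label{tail}
C_0^{-1}t^\theta\le F(t)\le C_0t^\theta,\qquad 0<t\le1 .
\end{equation}
The upper bound then holds for all $t>0$. Uniform demand on an interval starting at zero and exponential demand satisfy (\ref{tail}) with $\theta=1$. For gamma and Weibull demand, $\theta$ is the shape parameter. We write
$$A=p-Rc,\qquad B=c\ell+h,\qquad d=A+B=p-c+h,\qquad \mu=(p-c)\bE[D].$$

The state is $(x,w)$, where $x\ge0$ is the stock and $w$ is the \emph{net worth}, that is, cash plus $cx$. The firm raises its stock to a level $z\ge x$. The remaining cash $w-cz$ is multiplied by $r$ if positive and by $R$ if negative. The firm then receives $p\min\{z,D\}$ and pays $h(z-D)^+$. Hence the next state is
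\begin{equation}\label{dyn}
x'=(z-D)^+,\qquad w'=\min\{rw-(ci+h)z,\;Rw-Bz\}+d\min\{z,D\},
\end{equation}
where the first minimum is attained by its first term when $cz\le w$ and by its second term otherwise. The event $D\ge z$ is called a \emph{sell-out}. In the last period the salvage value replaces the holding cost, so a final state $(x,w)$ yields the terminal capital $W=w+(s+h-c)x$.

We index periods by the number $n$ that remain. The optimal expected terminal capital satisfies $U_0(x,w)=w+(s+h-c)x$ and
$$U_n(x,w)=\sup_{z\ge x}Q_n(z,w),\qquad Q_n(z,w)=\bE[U_{n-1}(x',w')].$$
The start-up value is $v_N=U_N(0,0)$, which is $V_1(0,0)$ in \cite{KMS}. The firm may wait at $(0,0)$, so $v_N$ is nondecreasing. Also $v_1>0$, because $Q_1(z,0)\ge Az-(p-s)zF(z)$.

We shall also use the least expected terminal debt, $H_n(x,w)=\inf\bE[W^-]$, where $W^-=\max\{-W,0\}$ and the infimum is over all policies. The letter $C$ denotes a positive constant that may change from line to line and does not depend on $n$, $N$ or the state. We write $a\asymp b$ for $C^{-1}b\le a\le Cb$.

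\begin{lem}\label{L:basic}
For $n\ge1$ the following hold.\\
(i) $U_n$ and $-H_n$ are nonincreasing in $x$ and nondecreasing in $w$. The functions $U_n$ and $Q_n$ are concave.\\
(ii) $U_n(x,w)+H_n(x,w)\le r^nw^++\mu\sum_{j=0}^{n-1}r^j\le r^n(w^++n\mu)$.\\
(iii) $H_n(0,-b)\ge R^n(b-\mu/\ell)$ for $b\ge0$.\\
(iv) $U_n(x,w)\ge-CR^n(x+w^-)$. This also holds for $n=0$.
\end{lem}

\section{The Small Debt Problem}\label{S:debt}

A firm with net worth $-b<0$ can stock $\ell b/A$ units. A sell-out then pays exactly the interest and leaves the net worth at $-b$. At worst, the debt is multiplied by
$$K=R+\frac{\ell B}{A}=1+\frac{\ell}{\bar a},\qquad\text{where}\quad \bar a=\frac{p-Rc}{p-c+h}.$$
Under this rule a debt $e^{-u}$ needs about $u/\log K$ failures to reach order one. Their probabilities rise geometrically from about $e^{-\theta u}$, so their product is roughly $e^{-\Gamma u^2}$, where
$$\Gamma=\frac{\theta}{2\log K}.$$
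The next result makes this precise and shows that no policy achieves a larger constant.

\begin{pro}\label{P:debt}
(i) For each $g>\Gamma$ there is a constant $C$ such that, for $n\ge1$ and $u\ge0$,
$$H_n(0,-e^{-u})\ge R^ne^{-gu^2-C}-1 .$$
(ii) For each $g\in(0,\Gamma)$ and $L\ge1$ there is a constant $C$ such that, for $n\ge0$, $u\ge0$, $x\le Le^{-u}$ and $w\ge-Le^{-u}$,
$$U_n(x,w)\ge-C\big(1+R^ne^{-gu^2}\big).$$
\end{pro}

Upper bounds on $v_N$ will come from a deterministic path of net worth that the firm can overtake only by holding a stock whose value is nonpositive.

\begin{lem}\label{L:env}
Let $1\le n_0\le N$, and let $\bar w_n$ and $\bar z_n$ be nonnegative numbers such that
$$\bar w_{n-1}=r\bar w_n+(p-rc)\bar z_n\quad\text{and}\quad U_n(\bar z_n,\bar w_n)\le0\qquad\text{for } n_0<n\le N.$$
Then $v_N\le U_N(0,\bar w_N)\le r^{n_0}(\bar w_{n_0}+n_0\mu)$.
\end{lem}

\section{The Start-Up Value with Interest on Deposits}\label{S:pos}

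Let $i>0$ and $m=c+h/i$. A firm with net worth $w>0$ that stocks $w/m$ units can pay their holding cost forever out of deposit interest. A sell-out multiplies its net worth by
$$G=r+\frac{p-rc}{m}=1+\frac{i}{1-\bar b},\qquad\text{where}\quad \bar b=\frac{p-rc}{p-c+h}.$$
The numbers $\bar a$ and $\bar b$ are the two critical ratios of myopic policy (II) in \cite{KMS}. Define
$$u_N=\sqrt{\frac{N\log(R/r)}{\Gamma}},\qquad
\kappa=\frac{1}{\log G}\sqrt{\frac{2\log K\,\log(R/r)}{\theta}} .$$

\begin{thm}\label{T1} (\textbf{The square-root delay}).\\
Suppose that $i>0$ and that (\ref{tail}) holds. Then, as $N\to\infty$:\\
(i) $U_N(0,w)\asymp r^N$ for every fixed $w>0$;\\
(ii) $v_N=r^{\,N-(\kappa+o(1))\sqrt N}$;\\
(iii) every optimal first order $q_N$ in state $(0,0)$ satisfies $q_N=e^{-(1+o(1))u_N}$.
\end{thm}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The first order is about as large as it can be while the expected debt $R^Ne^{-\Gamma u^2}$ stays below $r^N$. Safe growth from that size takes $u_N/\log G=\kappa\sqrt N$ periods. By part (i), any fixed amount of seed capital reduces this delay to a bounded one.
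\item In the notation of \cite{KMS}, $q_N$ is the borrowing threshold $\alpha_1$ at zero net worth. Theorem 4 of their arXiv version states that $\alpha_1\ge F^{-1}(A/(p+h))$, a positive number that does not depend on $N$. By part (iii), this bound fails for long horizons. Its proof takes the marginal value of capital to be increasing in demand, which does not follow from concavity. We do not use that bound.
\end{enumerate}

\section{The Start-Up Value without Interest on Deposits}\label{S:zero}

Let $i=0$ and $h>0$. No positive stock is now completely safe, since a long run of weak demand exhausts any cash reserve. What matters is the number $k$ of periods for which the reserve covers the holding cost.

\begin{lem}\label{L:res}
Let $i=0<h$. There is a constant $C_1\ge1$ such that the following hold for $z=e^{-u}\le1$.\\
(i) If $n\ge2$, $0\le w\le1$, $k=w/(hz)$ and
\begin{equation}\label{unsafe}
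\theta k(u+C_1\log n)+C_1(u+\log n)^2\le n\log R,
\end{equation}
then $U_n(z,w)\le0$.\\
(ii) If $n\ge0$, $k\ge1$ is an integer, $x\le z$ and $w\ge(c+hk)z$, then
$$U_n(x,w)\ge-C_1\big(1+R^n(C_1z/k)^{\theta k}e^{-\Gamma u^2/2}\big).$$
\end{lem}

\begin{thm}\label{T2} (\textbf{The phase transition}).\\
Suppose that $i=0<h$ and that (\ref{tail}) holds, and let
$$\nu=\frac{h\log(1+\ell)}{\theta\,(p-c)} .$$
Then $v_N\asymp\sigma_N$ as $N\to\infty$, where
$$\sigma_N=\begin{cases}
N^{1-\nu/2}(\log N)^{\nu}, & \nu<2;\\[0.1cm]
\log N\,(\log\log N)^2, & \nu=2;\\[0.1cm]
1, & \nu>2 .
\end{cases}$$
\end{thm}

The following heuristic, which is not part of the proof, explains the threshold. With stock $e^{-u}$, the chance of exhausting the reserve is about $e^{-\theta ku}$. This must offset $R^n$, so $k\approx n\log R/(\theta u)$. Net worth grows by a fraction $(p-c)/(hk)$ per period, which gives $du/dn\approx u/(\nu n)$. Proposition \ref{P:debt} forces $u$ to start at order $\sqrt N$, so $u$ is of order $\sqrt N(n/N)^{1/\nu}$. If $\nu<2$, this falls to order $\log n$ when about $\sigma_N$ periods remain, and only then does the firm reach a normal scale of business. If $\nu>2$, it stays above $\sqrt n$, the level available to a firm founded with $n$ periods to go, and an early start does not help.

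\section{Numerical Illustration}\label{S:num}

The experiments of \cite{KMS} use $p=2000$, $c=1000$, $h=500$, $s=600$, $i=1\%$ and $\ell=15\%$. For demand uniform on $[0,20]$ we have $\theta=1$, $K=43/34$ and $G=35/34$. Thus $u_N\approx0.247\sqrt N$, and the delay is about $8.52\sqrt N$ periods. With the same data and $i=0$ we get $\nu\approx0.070$, so the power of $N$ in Theorem \ref{T2} is about $0.965$. The bounded regime requires a very high holding cost relative to the margin, or a small $\theta$. These figures describe long horizons and are not approximations for $N=6$ or $12$.

\section{Model Extensions}\label{S:ext}

\subsection{Selling Back to the Supplier}

Suppose the firm may return stock at cost $c$, so that $z\ge x$ is relaxed to $z\ge0$. Let $v_N^S$ be the resulting start-up value. \cite{KMS} use this relaxation as an upper bound, and in their experiments $v_N^S$ exceeds $v_N$ by at most $0.05\%$. Over long horizons the two values separate.

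\begin{cor}\label{C:sell}
Suppose that $h>0$ and that (\ref{tail}) holds. If $i>0$, then $v_N^S/v_N\ge e^{\sqrt N/C}$ for large $N$. If $i=0$, then $v_N^S\asymp N$ for every $\nu$. In both cases $v_N^S/v_N\to\infty$.
\end{cor}

\subsection{Other Demand Distributions}\label{S:other}

The same experiments include uniform demand on $[6,14]$ and zero-inflated Poisson demand, neither of which satisfies (\ref{tail}). They lie on opposite sides of the square-root delay.

\begin{pro}\label{P:other}
(i) If $F(t)=0$ for some $t>0$, then $v_N\asymp r^N$ for $i>0$ and $v_N\asymp N$ for $i=0$.\\
(ii) Let $F(0)>0$. If $i>0$, then $v_N\le r^{(1-\epsilon)N}$ for some $\epsilon>0$ and all large $N$. If $i=0<h$, then $v_N$ is bounded.
\end{pro}

\section{Concluding Remarks}\label{S:end}

The long-horizon start-up value is governed by the chance of very low demand. Under (\ref{tail}), the demand distribution enters $\kappa$ and $\nu$ only through $\theta$. The results depend on terminal debt being counted in full, and they show how strongly this convention shapes the optimal policy when $N$ is large.

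Three questions remain:
i) whether $v_N/\sigma_N$ converges when $\nu\le2$ and $F(t)/t^\theta$ has a limit at zero;
ii) the exact exponential rate when $F(0)>0$ and $i>0$; and
iii) how Theorem \ref{T1} passes into Theorem \ref{T2} when $i$ tends to zero with $N$.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{L:basic}.}
(i) Regard a policy as a rule that gives each level $z$ as a function of past demands. Lowering $x$ keeps the rule feasible, and raising $w$ raises $W$ on every path. This gives the monotonicity. In the last period,
$$W=\min\{r(w-cz),R(w-cz)\}+sz+(p-s)\min\{z,D\}$$
is concave in $(z,w)$, so $Q_1$ is concave. Taking the supremum over $z\ge x$ preserves concavity. For $n\ge2$, $x'$ is convex and $w'$ is concave in $(z,w)$, so the concavity and monotonicity of $U_{n-1}$ make $Q_n$ concave.

(ii) and (iii). By (\ref{dyn}), $w'\le\min\{rw,Rw\}+(p-c)D-hx'$. As $s\le c$, both $w'$ and $w'+(s+h-c)x'$ are at most $\min\{rw,Rw\}+(p-c)D$. Iterating with $r$ gives $\bE[W^+]\le r^nw^++\mu\sum_{j<n}r^j$ for every policy, which proves (ii). Iterating with $R$ gives $\bE[W]\le R^n(w+\mu/\ell)$, which proves (iii).

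(iv) Never order. The cash $Y$ starts at $w-cx$ and satisfies $(Y')^-\le RY^-+hx$, with $x$ the initial stock. The terminal capital is at least the final cash minus $|s|x$. \hfill\qedsymbol

\bigskip
\noindent\textbf{Proof of Proposition \ref{P:debt}.}
For $w=-b\le0$, Eq.\ (\ref{dyn}) reads
\begin{equation}\label{debt}
w'=-Rb-Bz+d\min\{z,D\}.
\end{equation}

(i) Choose $\epsilon\in(0,\ell/2]$ so small that $K_\epsilon=R+(\ell-\epsilon)B/A-\epsilon$ satisfies $\theta/(2\log K_\epsilon)<g$. Note that $K_\epsilon\ge1+\epsilon$. If $z\le(\ell-\epsilon)b/A$, then $w'\le-Rb+Az\le-(1+\epsilon)b$ for every demand. If $z$ is larger, then $w'\le-K_\epsilon b$ whenever $D\le\epsilon b/d$. Hence $J_n(b)=H_n(0,-b)$ satisfies
\begin{equation}\label{rec}
J_n(b)\ge\min\big\{J_{n-1}((1+\epsilon)b),\;F(\epsilon b/d)\,J_{n-1}(K_\epsilon b)\big\},\qquad n\ge2 .
\end{equation}
Let $b_0=1+\mu/\ell$. For $b>0$, let $P(b)$ be the product of $F(\epsilon K_\epsilon^jb/d)$ over the integers $j\ge0$ with $K_\epsilon^jb<b_0$. Then $P$ is nondecreasing, $P(b)=1$ for $b\ge b_0$, and $P(b)=F(\epsilon b/d)P(K_\epsilon b)$ for $b<b_0$.

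We claim that $J_n(b)\ge R^{n-t}P(b)$ for integers $n>t\ge0$ with $(1+\epsilon)^tb\ge b_0$. For $b\ge b_0$, and in particular for $t=0$, this follows from Lemma \ref{L:basic}(iii). For $b<b_0$ it follows from (\ref{rec}) and the claim for $t-1$. If $n\le t$, then $R^{n-t}P(b)\le1$. Therefore
\begin{equation}\label{gen}
J_n(b)\ge R^{n-t}P(b)-1\qquad\text{for all } n\ge1,\text{ provided }(1+\epsilon)^tb\ge b_0 .
\end{equation}
So far we have not used (\ref{tail}). For $b=e^{-u}$ we may take $t=O(1+u)$, and $P(b)$ has $O(1+u)$ factors. By (\ref{tail}),
$$-\log P(b)\le\theta\sum_{j\ge0}(u-j\log K_\epsilon)^++O(1+u)=\frac{\theta u^2}{2\log K_\epsilon}+O(1+u).$$
The choice of $\epsilon$ now gives (i).

(ii) Fix $g'\in(g,\Gamma)$, and let $\Psi(b)=e^{-g'\log^2b}$ for $0<b\le1$. For $b\le1/K$ we have $\Psi(Kb)/\Psi(b)\le b^{-2g'\log K}$, and $2g'\log K<\theta$. So there is $b_1\in(0,1/K]$ with
$$F(\ell b/A)\,\Psi(Kb)\le\ell\,\Psi(b)\qquad\text{for } b\le b_1 .$$
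Put $I_n(b)=U_n(\ell b/A,-b)$. By Lemma \ref{L:basic}(iv), there is a constant $C'$ such that
\begin{equation}\label{In}
I_n(b)\ge-C'(1+R^n\Psi(b))
\end{equation}
when $n=1$ and $b\le1$, and also for all $n\ge1$ when $b_1\le b\le1$. Let $n\ge2$ and $b<b_1$, and choose $z=\ell b/A$. By (\ref{debt}), a sell-out leads to $(0,-b)$, and any other demand leads to $x'\le\ell b/A$ and $w'\ge-Kb$. If (\ref{In}) holds for $n-1$, monotonicity gives
$$I_n(b)\ge-C'\Big(1+R^{n-1}\big[\Psi(b)+F(\ell b/A)\Psi(Kb)\big]\Big)\ge-C'(1+R^n\Psi(b)).$$
Thus (\ref{In}) holds for all $n\ge1$ and $b\le1$. Finally take $b=L\max\{1,A/\ell\}e^{-u}$. If $b\le1$ and $n\ge1$, then $U_n(x,w)\ge I_n(b)$ and $\Psi(b)\le Ce^{-gu^2}$. Otherwise $u$ is bounded or $n=0$, and Lemma \ref{L:basic}(iv) suffices. \hfill\qedsymbol

\bigskip
\noindent\textbf{Proof of Lemma \ref{L:env}.}
In state $(0,\bar w_n)$, a level $z\ge\bar z_n$ has value at most $U_n(\bar z_n,\bar w_n)\le0$. A level $z\le\bar z_n$ gives $w'\le r\bar w_n+(p-rc)z\le\bar w_{n-1}$. Hence $U_n(0,\bar w_n)\le\max\{0,U_{n-1}(0,\bar w_{n-1})\}$. Iterate down to $n_0$ and apply Lemma \ref{L:basic}(ii). \hfill\qedsymbol

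\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}.}
Put $\gamma=\log r/\log G$ and $\Pi_N=r^Ne^{-\gamma u_N}=r^{N-\kappa\sqrt N}$. Fix $\delta\in(0,1)$. Constants may depend on $\delta$, and $N$ is large.

\medskip
{\bf Step 1: a firm with positive net worth.}
Choose $w_1>0$ with $C_0(w_1/m)^\theta/(1-G^{-\theta})\le1/2$. From $(0,w)$ with $0<w\le w_1$, stock $1/m$ times the net worth in each period. Stop ordering for good at the first failure to sell out, or after $T(w)=\lceil\log(w_1/w)/\log G\rceil$ sell-outs.

The levels used form a geometric sequence with ratio $G$ and are below $w_1/m$, so a failure occurs with probability at most $1/2$. After a failure at level $z$, the cash never falls below $hz/i$, so $W\ge-|s|z\ge-C$. Without a failure, $W\ge w_1r^{n-T(w)}$. Hence
\begin{equation}\label{grow}
U_n(0,w)\ge C^{-1}r^nw^\gamma-C\qquad\text{for } 0<w\le w_1,\ n\ge T(w).
\end{equation}
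With Lemma \ref{L:basic}(i) and (ii), this proves part (i).

\medskip
{\bf Step 2: the lower bound on $v_N$.}
Order $\zeta=e^{-(1+\delta)u_N}$ in the first period. A sell-out, whose probability tends to one, leads to $(0,A\zeta)$, and $T(A\zeta)=O(\sqrt N)$. In every case $x'\le\zeta$ and $w'\ge-B\zeta$. Proposition \ref{P:debt}(ii) with $g=\Gamma/(1+\delta)$ gives
\begin{equation}\label{fail}
U_{N-1}(x',w')\ge-C\big(1+r^N(r/R)^{\delta N}\big).
\end{equation}
The right side is smaller in magnitude than $r^N$ by a factor exponential in $N$. So (\ref{grow}) yields $v_N\ge C^{-1}\Pi_Ne^{-\gamma\delta u_N}$.

\medskip
{\bf Step 3: the upper bound on $v_N$.}
Let $u=(1-\delta)u_N$, $G_\delta=r+(1+\delta)(p-rc)/m$, $T=\lceil u/\log G_\delta\rceil$ and $n_0=N-T$. Define
$$\bar w_n=e^{-u}G_\delta^{N-n},\qquad \bar z_n=(1+\delta)\bar w_n/m .$$
These satisfy the recursion in Lemma \ref{L:env}. Fix $n\in(n_0,N]$, and write $w=\bar w_n\in[e^{-u},1]$ and $z=\bar z_n$. Choose $\eta>0$ and an integer $k$, both independent of $n$ and $N$, such that
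$$(m(1-\eta)-d\eta)z\ge(1+\delta/2)w,\qquad r^k\delta/2\ge3 .$$

Start at $(z,w)$ and consider the event that each of the next $k$ demands is at most $\eta z/k$. By (\ref{tail}), its probability is at least $e^{-C(1+u)}$. On this event every policy has level at least $(1-\eta)z$ in each of these periods. Let $X$ be the net worth minus $m(1-\eta)z$. Since $ci+h=im$, Eq.\ (\ref{dyn}) gives $X'\le rX+dD$. After $k$ periods the net worth is therefore at most
$$m(1-\eta)z+r^k\big(w-m(1-\eta)z+d\eta z\big)\le2w-3w\le-e^{-u}.$$
Apply Proposition \ref{P:debt}(i) with $g=(1+\delta)\Gamma$, for which $gu^2\le(1-\delta)N\log(R/r)$. Since $n\ge N-O(\sqrt N)$,
$$H_n(z,w)\ge R^{n-k}e^{-gu^2-C(1+u)}-1\ge r^N(R/r)^{\delta N}e^{-O(\sqrt N)}-1\ge r^N(1+N\mu).$$
By Lemma \ref{L:basic}(ii), $U_n(z,w)\le0$. Lemma \ref{L:env} now gives $U_N(0,e^{-u})\le r^{N-T}(G_\delta+N\mu)$. As $\delta$ is arbitrary and $G_\delta\to G$ when $\delta\to0$,
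\begin{equation}\label{upper}
v_N\le U_N(0,e^{-u_N})\le\Pi_Ne^{o(\sqrt N)} .
\end{equation}
Together with Step 2, this proves part (ii).

\medskip
{\bf Step 4: the first order.}
Take $\delta<\min\{1,\theta/2\}$. By Step 3, $Q_N(z,0)\le0<v_N$ for $z\ge\bar z_N$. We next show that $\zeta$ is strictly better than every $z\le\zeta/2$.

Write $U(w)=U_{N-1}(0,w)$ and $w_*=e^{-(1-\delta)u_N}$. Eq.\ (\ref{upper}) for $N-1$ gives $U(A\zeta)\le\Pi_Ne^{o(\sqrt N)}$, and (\ref{grow}) gives $U(w_*)\ge C^{-1}\Pi_Ne^{\gamma\delta u_N}$. If $D\ge\zeta$, then by concavity ordering $\zeta$ instead of $z$ gains at least
$$U(A\zeta)-U(A\zeta/2)\ge\frac{A\zeta}{2w_*}\big(U(w_*)-U(A\zeta)\big)\ge\Pi_Ne^{-2\delta u_N}.$$
If $D<\zeta$, ordering $z$ leads to a value of at most $U(A\zeta)$, while ordering $\zeta$ leads to at least $-\Pi_N$ by (\ref{fail}). This event has probability at most $C_0e^{-\theta u_N}$, so the expected loss on it is at most $\Pi_Ne^{-\theta u_N+o(\sqrt N)}$. Since $2\delta<\theta$, the gain is larger.

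The finite concave function $Q_N(\cdot,0)$ is continuous on $[\zeta/2,\bar z_N]$. Thus optimal first orders exist and all lie in this interval. Letting $\delta\to0$ proves part (iii). \hfill\qedsymbol

\bigskip
\noindent\textbf{Proof of Lemma \ref{L:res}.}
Each part remains true when $C_1$ is increased, so we treat them separately.

(i) Let $j=\lceil k+1+(d+1)/h\rceil$. If $C_1$ is large, (\ref{unsafe}) forces $k\le n/2$ and $n$ large, so $j<n$. Consider the event that each of the next $j$ demands is at most $z/j^2$. Its probability is at least $C_0^{-j}(z/n^2)^{\theta j}$. On this event every policy has level at least $(1-1/j)z$ in each of these periods, and so ends them with net worth at most $w-h(j-1)z+dz\le-z$. Proposition \ref{P:debt}(i) with $g=2\Gamma$ and the bound $j\le k+C$ give
\begin{align*}
\log(1+H_n(z,w))&\ge(n-j)\log R-j(\theta u+2\theta\log n+\log C_0)-2\Gamma u^2-C\\
&\ge n\log R-\theta k(u+C\log n)-C(u+\log n)^2,
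\end{align*}
where $C$ does not depend on $C_1$. For large $C_1$, (\ref{unsafe}) makes this at least $(C_1-C)\log^2n\ge\log(2+n\mu)$. Lemma \ref{L:basic}(ii) then gives $U_n(z,w)\le0$.

(ii) Order nothing for $\min\{k,n\}$ periods. The cash starts at $hkz$ or more, so it stays nonnegative during these periods. If $n\le k$, then $W\ge-|s|$. If $n>k$ and the stock is gone after $k$ periods, the continuation value is nonnegative. Otherwise it is at least $-C(1+R^ne^{-\Gamma u^2/2})$ by Proposition \ref{P:debt}(ii). This last case requires $k$ demands to sum to less than $z$. Since
$$\bE[e^{-tD}]=\int_0^\infty F(y/t)e^{-y}\,dy\le Ct^{-\theta},$$
its probability is at most $e^k(\bE[e^{-kD/z}])^k\le(Cz/k)^{\theta k}$. \hfill\qedsymbol

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
Put $\lambda=1/\nu$, so that $\theta(p-c)/h=\lambda\log R$.

\medskip
{\bf Step 1: a comparison curve.}
For a constant $M>0$ and real $t\in[1,N]$, define
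$$\Lambda(t)=\int_1^{2N/t}y^{2\lambda-2}\,dy,\qquad f(t)=\sqrt{Mt/\Lambda(t)} .$$
We have $\Lambda\ge1/2$ and $t\Lambda'=-(2\lambda-1)\Lambda-1$. It follows that
\begin{equation}\label{ode}
f^2\le2Mt,\qquad\frac{tf'}{f}=\lambda+\frac1{2\Lambda}=\lambda+\frac{f^2}{2Mt}\in[\lambda,\lambda+1],\qquad f''=O(f/t^2).
\end{equation}
Consequently, for $2\le n\le N$,
\begin{equation}\label{diff}
\Delta_n:=f(n)-f(n-1)=\frac{\lambda f(n)}{n}\left(1+\frac{f(n)^2}{2\lambda Mn}+O\Big(\frac1n\Big)\right),
\end{equation}
where the implied constants depend only on $\lambda$. Also, $f(t)/\log t$ is increasing for $\log t>1/\lambda$.

If $\lambda<1/2$, then $f(t)^2\ge(1-2\lambda)Mt$. If $\lambda=1/2$, then $\Lambda(t)=\log(2N/t)$. If $\lambda>1/2$ and $t=o(N)$, then $\Lambda(t)\sim(2N/t)^{2\lambda-1}/(2\lambda-1)$. Substituting $n_0=\lceil\tau\sigma_N\rceil$ with a fixed $\tau>0$, we find that for $\lambda\ge1/2$,
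\begin{equation}\label{scale}
f(n_0)/\log n_0\longrightarrow C_\lambda\sqrt M\,\tau^\lambda\qquad(N\to\infty),
\end{equation}
where $C_\lambda\in(0,\infty)$ depends only on $\lambda$.

\medskip
{\bf Step 2: the upper bound.}
Take $M=\log R/((4\lambda+2)C_1)$ and $L=C_1+3$. By Step 1, for every $\lambda$ we can choose $\tau$ so large that, for large $N$, $f(n)\ge2L\log n$ on $[n_0,N]$ and $n_0$ exceeds any prescribed constant. Set
$$\bar w_n=n^Le^{-f(n)}\le n^{-L},\qquad\bar z_n=\frac{\bar w_{n-1}-\bar w_n}{p-c}.$$
Fix $n\in(n_0,N]$, and write $f=f(n)$ and $a=f^2/(4\lambda Mn)\le1/(2\lambda)$. Since $n$ and $f$ are large, (\ref{diff}) gives
$$\rho:=\log\frac{\bar w_{n-1}}{\bar w_n}\ge\frac{\lambda(1+a)f-2L}{n}\ge\frac{\lambda(1+a)(f-\log n)}{n}\ge\frac1n .$$
Hence $\rho\bar w_n/(p-c)\le\bar z_n\le1$. For $u=\log(1/\bar z_n)$ and $k=\bar w_n/(h\bar z_n)$, we obtain $u\le f-(L-1)\log n+\log(p-c)$, and so
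$$u+C_1\log n\le f-\log n,\qquad\theta k\le\frac{\lambda\log R}{\rho}\le\frac{n\log R}{(1+a)(f-\log n)} .$$
The left side of (\ref{unsafe}) is thus at most
$$\frac{n\log R}{1+a}+C_1f^2=n\log R-\frac{f^2\log R}{4\lambda M(1+a)}+C_1f^2\le n\log R .$$
By Lemma \ref{L:res}(i), $U_n(\bar z_n,\bar w_n)\le0$. Lemma \ref{L:env} gives $v_N\le1+n_0\mu=O(\sigma_N)$.

Since $v_N\ge v_1>0$, the case $\nu>2$ is complete. From now on $\lambda\ge1/2$.

\medskip
{\bf Step 3: a policy.}
We choose the constants afresh. Note that $\Lambda(N)$ depends only on $\lambda$. First take $M$ so large that
\begin{equation}\label{M}
\frac{\log R}{2\lambda M}\le\frac{\Gamma}{16},\qquad\frac{\Gamma M}{2\Lambda(N)}>\log R .
\end{equation}
By (\ref{scale}), we can then take $\tau$ so small that $f(n_0)\le\frac1{10}\log n_0$ for large $N$, while $f(n_0)\to\infty$. Next take a small $z_*\in(0,1)$, to be fixed in Step 5. Finally let $N$ be large. All estimates below are uniform in $n$.

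For $n_0\le n\le N-1$, define
$$\omega_n=\Omega e^{-f(n)},\qquad z_n=\frac{\omega_{n-1}-\omega_n}{p-c},\qquad k_n=\frac{\omega_n}{hz_n},\qquad\epsilon_n=\frac{f(n_0)}{4f(n)},\qquad\underline w_n=(1-\epsilon_n)\omega_n .$$
Here $\omega_{n_0-1}$ is given by the same formula, and $\Omega$ is chosen so that $z_{n_0}=z_*$. For $n<n_0$, put $z_n=z_*$ and $\underline w_n=\underline w_{n_0}$.

By (\ref{ode}), $(f')^2\ge f''$ wherever $f$ is large, so $e^{-f}$ is convex on $[n_0-1,N]$. Thus $z_n\le z_{n-1}\le z_*$, and the levels $z_n$ are feasible in succession. Further, $\theta k_n=\lambda\log R/(e^{\Delta_n}-1)$ and $\Delta_n\asymp f(n)/n\to0$. Using (\ref{diff}) and $1/(e^\Delta-1)\ge1/\Delta-1/2$, we get for $n\ge n_0$
\begin{gather}
k_n\asymp1/\Delta_n\asymp n/f(n),\qquad C^{-1}\sqrt n\le k_n\le n,\qquad z_n=z_*\frac{k_{n_0}}{k_n}e^{f(n_0)-f(n)},\label{kz}\\
\theta k_nf(n)\ge n\log R-\frac{\log R}{2\lambda M}f(n)^2-O(f(n)).\label{kf}
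\end{gather}
The constants here do not depend on $z_*$.

The firm uses the following plan. It first orders $z_N=\omega_{N-1}/A$. A sell-out leads to $(0,\omega_{N-1})$, and otherwise the plan is abandoned. With $n\le N-1$ periods left, the firm orders up to $z_n$ if its net worth is at least $\underline w_n$, and otherwise abandons the plan. After abandonment it follows a policy whose value is within $1$ of optimal.

For $n\le N-1$ we have $\underline w_n\ge cz_n$. So these orders need no loan, and
\begin{equation}\label{step}
w'=w+(p-c)z_n-S_n\ge w-hz_n,\qquad S_n:=d\,(z_n-D)^+,
\end{equation}
where $D$ is the demand of that period.

\medskip
{\bf Step 4: every state produced by an order of the plan has value at least $-C$.}
For the first order, $\omega_{N-1}=hk_{n_0}z_*e^{f(n_0)-f(N-1)}\le CN^2e^{-f(N-1)}$. Hence $\log(1/z_N)\ge(1-o(1))\sqrt{MN/\Lambda(N)}$. The claim follows from (\ref{M}) and Proposition \ref{P:debt}(ii) with $g=\Gamma/2$.

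Now let $n_0\le n\le N-1$, and write $f=f(n)$, $u=\log(1/z_n)\ge0$ and
$$k=\lfloor(1-\epsilon_n)k_n-1-c/h\rfloor\in[k_n/2,k_n].$$
By (\ref{step}), $x'\le z_n$ and $w'\ge(c+hk)z_n$. In view of Lemma \ref{L:res}(ii), it suffices to prove that
$$E:=\theta k\log\frac{k}{C_1z_n}+\frac{\Gamma u^2}{2}-n\log R\ge0 .$$
This inequality for $n=n_0$ also covers $n<n_0$, where the level and the floor $\underline w_n$ are the same and $R^n$ is smaller.

By (\ref{kz}), $\log(k/(C_1z_n))=f+X$, where
$$X=2\log k_n-\log k_{n_0}-f(n_0)+O(1)=O(\log n).$$
Eq.\ (\ref{kz}) also gives $f\le u+2\log n$, so $u^2\ge f^2/2-4\log^2n$. Moreover, $kf\ge k_nf-k_nf(n_0)/4-O(f)$. Combining these with (\ref{M}) and (\ref{kf}), and using $f\ge f(n_0)\to\infty$, we obtain
\begin{equation}\label{E}
E\ge\theta kX-\frac{\theta k_nf(n_0)}{4}+\frac{\Gamma f^2}{8}-2\Gamma\log^2n .
\end{equation}
There are two cases.

{\bf (1)} If $f>n^{2/5}$, then $k_n=O(n^{3/5})$. The third term of (\ref{E}) is at least $\Gamma n^{4/5}/8$, and the others are $O(n^{3/5}\log n)$.

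{\bf (2)} If $f\le n^{2/5}$, then $k_n\ge C^{-1}n^{3/5}$. As $k_{n_0}\le n$ and $f(n_0)\le\frac1{10}\log n$, we have $X\ge\frac1{10}\log n-O(1)$. The first two terms of (\ref{E}) then sum to at least $\theta k_n(\frac1{40}\log n-O(1))$, which exceeds $2\Gamma\log^2n$.

In both cases $E\ge0$.

\medskip
{\bf Step 5: with probability at least $1/2$ the plan earns order $n_0$.}
Define
$$Z=\sum_{n=n_0+1}^{N-1}\frac{S_n}{\epsilon_n\omega_n},\qquad y_n=f(n)-f(n_0).$$
By (\ref{tail}), $\bE[S_n]\le dC_0z_n^{1+\theta}$. Since $f(n)/f(n_0)\le1+y_n$, Eq.\ (\ref{kz}) gives
$$1/\epsilon_n\le4(1+y_n),\qquad z_n\le Cz_*(1+y_n)e^{-y_n},\qquad z_n/\omega_n\le C(y_n-y_{n-1}).$$
The increments $y_n-y_{n-1}=\Delta_n$ are at most $1$. Therefore
$$\bE[Z]\le Cz_*^\theta\sum_n(1+y_n)^{1+\theta}e^{-\theta y_n}(y_n-y_{n-1})\le Cz_*^\theta\int_0^\infty(2+y)^{1+\theta}e^{-\theta y}\,dy ,$$
with $C$ independent of $z_*$. Fix $z_*$ so small that $\bE[Z]\le1/8$ and $dC_0z_*^\theta\le(p-c)/2$. Then $\bP(Z\le1/2)\ge3/4$.

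Suppose that $Z\le1/2$ and that the first order sells out. The latter has probability tending to one. The sequence $\epsilon_n\omega_n$ decreases in $n$. So by (\ref{step}), the net worth with $n\ge n_0$ periods left is
$$\omega_n-\sum_{j=n+1}^{N-1}S_j\ge(1-\epsilon_n/2)\,\omega_n\ge\underline w_n .$$
The plan thus reaches $n_0$, with net worth at least $\underline w_{n_0}+\omega_{n_0}/8$, and $\omega_{n_0}=hz_*k_{n_0}\to\infty$.

The remaining increments in (\ref{step}) are independent and bounded, with a fixed law of mean at least $(p-c)z_*/2$. By the strong law of large numbers, with probability tending to one their partial sums stay above $-\omega_{n_0}/8$ and their total is at least $(p-c)z_*n_0/4$. Hence, with probability at least $1/2$, the plan is completed and $W\ge(p-c)z_*n_0/4-C$.

Now condition on the history at the time when the plan is abandoned or completed. By Step 4, the conditional expectation of $W$ is always at least $-C$. Thus $v_N\ge(p-c)z_*n_0/8-C\ge C^{-1}\sigma_N$. \hfill\qedsymbol

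\bigskip
\noindent\textbf{Proof of Corollary \ref{C:sell}.}
Let $m'=\max\{c,(ci+h)/r\}$. By (\ref{dyn}), a level $z\le w/m'$ needs no loan and gives $w'\ge0$. The firm can then return its stock and stop without debt. At the level $w/m'$, a sell-out multiplies net worth by $G'=r+(p-rc)/m'$. Every policy of the basic model remains available, so Proposition \ref{P:debt}(ii) still applies.

If $i>0$, then $h>0$ gives $m'<m$ and $G'>G$. Steps 1 and 2 of the proof of Theorem \ref{T1} hold with $m'$ and $G'$ when the stock is returned after a failure in Step 1. They give $v_N^S\ge r^{N-(1+o(1))u_N/\log G'}$, and the claim follows from Theorem \ref{T1}(ii).

If $i=0$, the proof of Lemma \ref{L:basic}(ii) gives $v_N^S\le N\mu$. For the lower bound, first order $e^{-2u_N}$, with $u_N=\sqrt{N\log R/\Gamma}$. By Proposition \ref{P:debt}(ii), a failure leaves a value of at least $-C$. After a sell-out, the levels $w/m'$ take the net worth to a small constant $w_1$ within $O(\sqrt N)$ periods with probability at least $1/2$, as in Step 1. From then on use a fixed level $z_*\le w_1/m'$, small enough that the increments in (\ref{step}) have positive mean. Return the stock and stop if net worth falls below $w_1$. A random walk with positive drift has a positive probability of never falling below its starting point, and it grows linearly almost surely. All other outcomes have value at least $-C$, so $v_N^S\ge N/C$ for large $N$. Finally, $\sigma_N=o(N)$. \hfill\qedsymbol

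\bigskip
\noindent\textbf{Proof of Proposition \ref{P:other}.}
Lemmas \ref{L:basic} and \ref{L:env} do not use (\ref{tail}).

(i) The level $t$ always sells out and gives $w'\ge rw+At$ for $w\ge0$. With Lemma \ref{L:basic}(ii), this yields $At\sum_{j<N}r^j\le v_N\le\mu\sum_{j<N}r^j$.

(ii) Each factor of $P(b)$ in (\ref{gen}) is at least $F(0)$. Hence, for some constant $C_2$,
\begin{equation}\label{atom}
H_n(0,-e^{-u})\ge R^ne^{-C_2(1+u)}-1 .
\end{equation}
If $i>0$, repeat Step 3 of the proof of Theorem \ref{T1} with $\delta=1/2$, with $u=\delta'N$ in place of $(1-\delta)u_N$, and with the event that the next $k$ demands vanish. For a small $\delta'>0$ and large $N$, (\ref{atom}) gives
$$H_n(\bar z_n,\bar w_n)\ge R^Ne^{-C(1+\delta'N)}-1\ge r^N(1+N\mu).$$
So $v_N\le r^{N-T}(G_{1/2}+N\mu)$ with $T\ge\delta'N/\log G_{1/2}$, as required.

If $i=0<h$, take $\delta'>0$ with $C_2\delta'<\log R$. Put $\bar w_n=e^{-\delta'n}$ and $\bar z_n=(e^{\delta'}-1)\bar w_n/(p-c)$, and fix an integer $k$, independent of $n$, with $kh\bar z_n\ge2\bar w_n$. From $(\bar z_n,\bar w_n)$, a run of $k$ zero demands leaves net worth at most $-\bar w_n$. By (\ref{atom}),
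$$H_n(\bar z_n,\bar w_n)\ge F(0)^kR^{n-k}e^{-C_2(1+\delta'n)}-1\ge1+n\mu$$
for all $n$ beyond a constant $n_0$. Lemmas \ref{L:basic}(ii) and \ref{L:env} give $v_N\le1+n_0\mu$. \hfill\qedsymbol

\end{document}
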